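\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sign}{\operatorname{sign}}

\title{Shattering arbitrary samples with sparse polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to polylogarithmic factors, which subsets of the Boolean cube are shattered by the signs of $k$-sparse polynomials.
We first show that the number of monomials needed to fit every labeling of a set $X$ lies between $\alpha/2$ and $\alpha\log^{O(1)}|X|$, where $\alpha$ is the least number of affinely independent sets over $\F_2$ that cover $X$.
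The number $\alpha$ is computable in polynomial time, a logarithmic factor is unavoidable, and the standard margin argument gives only about $\alpha^2$.
We then prove the theorem behind the upper bound, which concerns sparse approximation in an arbitrary isotropic subgaussian dictionary.
Two open problems close the paper.
\end{abstract}

\section{Introduction}

Large classifiers can fit labels that are pure noise~\cite{ZhangEtal}.
Someone who has fit a sample would therefore like to know whether the same model would have fit any other labels on that sample.
The VC dimension does not answer this, since it only records the most favorable sample.

Mixon and Peterson~\cite{MixonP} proposed classifying Boolean data with the class $C_{n,k}$ of signs of polynomials on $\{\pm1\}^n$ that have at most $k$ monomials.
They bounded its VC dimension by about $2nk$ with a counting argument, found shattered sets of sizes $n$ and $k$, and used sign rank to find a set of size $O(k^2)$ that is not shattered.
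When $k\ll\sqrt n$, their examples show that size does not decide whether a set is shattered.
We ask what does.
View the cube as $\F_2^n$.
The counting argument applies inside every affine subspace, so a shattered set has only $O(kd)$ points in any affine subspace of dimension $d\geq1$.
Is this the only obstruction?

We show that it is, up to polylogarithmic factors.
Let $\kappa(X)$ be the least $k$ for which $C_{n,k}$ shatters $X$, and let $\alpha(X)$ be the least number of affinely independent sets that cover $X$.
By a theorem of Edmonds~\cite{Edmonds}, $\alpha(X)$ measures exactly the crowding of $X$ in affine subspaces.
We prove that every nonempty $X$ satisfies
\begin{equation}
\label{eq.main}
\tfrac12\,\alpha(X)\leq\kappa(X)\leq C\,\alpha(X)\log^{35}(2|X|).
\end{equation}
In particular, $\kappa(X)$ can be approximated within a polylogarithmic factor in polynomial time.
We have not tried to optimize the exponent.

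For the whole cube, $\kappa$ is the maximum threshold density of a Boolean function, which is known to have order $2^n$; see~\cite{ODonnellS,Oztop}.
We know of no earlier study of $\kappa(X)$ for general $X$.
The closest work is in harmonic analysis.
Sidon sets in $\F_2^\infty$ are finite unions of independent sets~\cite{Malliavin}, and Riesz products, used as in Drury's union theorem~\cite{Drury}, fit any labeling of $X$ with margin about $1/\alpha(X)$.
Sampling monomials at random, as in Bruck and Smolensky~\cite{BruckS}, then gives $\kappa(X)\lesssim\alpha(X)^2$ up to logarithms.
For a well-spread sample of $n^2$ points, this is no better than one monomial per point, whereas \eqref{eq.main} gives about $n$ monomials in total.
The margin $1/\alpha(X)$ cannot be improved (Proposition~\ref{prop.example}), so a different argument is needed.

Our argument approximates a random vector by a sparse polynomial in such a way that the residual is subgaussian with half the constant, and then repeats.
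It relies on van Handel's form of Talagrand's subgaussian comparison theorem~\cite{vanHandel}, and on the solution of Talagrand's convexity problem by Hua, Song and Tudose~\cite{HuaST}, which builds on Song~\cite{Song}.
It also borrows the extrapolation device from Pisier's $K$-convexity estimate~\cite{Pisier} and Ball's observation that Hilbert space has Markov type~$2$~\cite{Ball}.

Section~2 collects definitions and the results that we quote.
Section~3 derives \eqref{eq.main} from a general theorem on sparse approximation and examines how tight it is.
Section~4 proves an inequality for sums of subgaussian vectors, and Section~5 applies it twice to prove the approximation theorem.
Open problems appear in Section~6.

\section{Background}

We identify $\{\pm1\}^n$ with $\F_2^n$, so that the monomials are the characters $\chi_u(x)=(-1)^{u\cdot x}$.
The letters $C$ and $c$ denote positive absolute constants whose values may change.

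\begin{definition}
A \textbf{$k$-sparse polynomial} is a real linear combination of at most $k$ monomials, and $C_{n,k}$ is the class of signs of such polynomials.
The class \textbf{realizes} a labeling $f\colon X\to\{\pm1\}$ if one of its members agrees with $f$ on $X$, and it \textbf{shatters} $X$ if it realizes every labeling.
For nonempty $X\subseteq\F_2^n$, the \textbf{shattering sparsity} $\kappa(X)$ is the least $k\geq1$ such that $C_{n,k}$ shatters $X$.
The \textbf{arboricity} $\alpha(X)$ is the least number of affinely independent sets whose union is $X$.
\end{definition}

We put $\sign(0)=1$, although our upper bounds make no use of ties.
Given a probability distribution $p$ on $X$, the \textbf{risk} of $g$ is $R(g,f):=\Pr_{x\sim p}(g(x)\neq f(x))$.
Arboricity is described by the matroid union theorem:

\begin{theorem}[Edmonds~\cite{Edmonds} and Nash-Williams; see Chapter~42 of~\cite{Schrijver}]
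\label{thm.edmonds}
Let $\rho_k(X)$ denote the size of the largest subset of $X$ that is a union of $k$ affinely independent sets.
Then
\[
\rho_k(X)=\min_H\Big(|X\setminus H|+k(\dim H+1)\Big),
\qquad
\alpha(X)=\max_{H\neq\emptyset}\bigg\lceil\frac{|X\cap H|}{\dim H+1}\bigg\rceil,
\]
where $H$ ranges over the affine subspaces of $\F_2^n$ and $\dim\emptyset=-1$.
Both quantities can be computed in $\operatorname{poly}(n,|X|)$ time.
\end{theorem}

We will measure random vectors in two ways.

\begin{definition}
For a random vector $V$ in $\R^m$, its \textbf{spread} is
\[
\sigma(V):=\sup_{\|\theta\|_2=1}\big(\E\langle\theta,V\rangle^2\big)^{1/2}.
\]
Its \textbf{subgaussian constant} $\tau(V)$ is the least $a\geq0$ such that $\E e^{\langle\theta,V\rangle}\leq e^{a^2\|\theta\|_2^2/2}$ for all $\theta\in\R^m$.
We call $V$ \textbf{symmetric} if $-V$ has the same law as $V$, and \textbf{isotropic} if $\E VV^\top=I$.
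\end{definition}

Both $\sigma$ and $\tau$ are norms; the triangle inequality for $\tau$ follows from H\"older's inequality and needs no independence.
Neither increases under conditional expectation, and a matrix $B$ increases each by a factor of at most its operator norm $\|B\|$.
If $\tau(V)<\infty$, then $V$ is centered and $\sigma(V)\leq\tau(V)$.
For centered uncorrelated vectors, $\sigma(\sum_jV_j)^2\leq\sum_j\sigma(V_j)^2$.
When two couplings share a marginal, we glue them by making the remaining variables conditionally independent given the shared one.

Let $\gamma$ be the standard Gaussian measure on $\R^m$.
Write $V\preceq_{\mathrm{cx}}V'$ if $\E\varphi(V)\leq\E\varphi(V')$ for every convex $\varphi\colon\R^m\to\R$.

\begin{theorem}
\label{thm.tools}
There is an absolute constant $c_0\geq1$ for which the following hold in every dimension, with $Z\sim\gamma$.
\begin{itemize}
\item[(a)] \textup{(\cite[Theorem~1.1]{vanHandel})}
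If $\tau(V)\leq1$, then $V\preceq_{\mathrm{cx}}c_0Z$.
\item[(b)] \textup{(\cite[Theorem~1.1]{HuaST})}
If $V\preceq_{\mathrm{cx}}Z$, then $V$ is distributed as a sum of three standard Gaussian vectors, which need not be independent.
\item[(c)] \textup{(\cite[Proposition~3.3]{HuaST})}
If $V$ is finitely supported and $V\preceq_{\mathrm{cx}}Z/2$, then there is a coupling with $\E[Z\mid V]=V$ in which the law of $Z$ given each value of $V$ has a smooth, positive, log-concave density with respect to $\gamma$.
\item[(d)] \textup{(Caffarelli~\cite{Caffarelli})}
Every probability measure with such a density is the image of $\gamma$ under a $1$-Lipschitz map that is the gradient of a convex function.
\end{itemize}
\end{theorem}

\section{Estimating the shattering sparsity}

The upper bound in \eqref{eq.main} comes from the following theorem, which does not refer to the cube and does not depend on the dimension $m$.
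Its proof occupies Sections~4 and~5.

\begin{theorem}
\label{thm.dictionary}
Let $\xi$ be a symmetric isotropic random vector in $\R^m$ with finite support $\mathcal{D}$, and let $\alpha\geq\tau(\xi)^2$ be an integer.
For every $\eta\in(0,1/2]$, every random vector $V$ with $\tau(V)\leq1$ can be coupled with a random vector $P$ so that $\sigma(V-P)\leq\eta$ and, almost surely, $P$ is a linear combination of at most
\[
C\alpha\log^{35}(\alpha/\eta)
\]
members of $\mathcal{D}$.
\end{theorem}

For example, take $V$ to be a randomly signed unit vector and replace $\eta$ by $\eta/\sqrt m$.
It follows that every unit vector is within Euclidean distance $\eta$ of a combination of $O(\alpha\log^{35}(\alpha m/\eta))$ members of $\mathcal{D}$.
For monomials, we obtain our main result:

\begin{theorem}
\label{thm.main}
There is an absolute constant $C_0\geq1$ such that the following hold for every nonempty $X\subseteq\F_2^n$, with $\alpha=\alpha(X)$ and $k\geq1$.
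\begin{itemize}
\item[(a)]
If $C_{n,k}$ realizes at least half of the labelings of $X$, then $k\geq\alpha/2$.
\item[(b)]
Let $\epsilon\in(0,1/2]$ and $k\geq C_0\alpha\log^{35}(\alpha/\epsilon)$.
For every labeling $f$ of $X$ and every distribution $p$ on $X$, some $g\in C_{n,k}$ has $R(g,f)\leq\epsilon$.
\end{itemize}
Consequently, \eqref{eq.main} holds.
\end{theorem}

\begin{proof}
(a)
This is the counting argument of~\cite{MixonP}, applied inside a subspace.
Let $H$ be an affine subspace of dimension $d\geq0$ and put $Y=X\cap H$.
At least $2^{|Y|-1}$ labelings of $Y$ are realized.
Up to sign, the monomials restrict to $2^d$ functions on $H$, so there are at most $2^{dk}$ choices of $k$ of them.
The signs of a space of functions of dimension at most $k$ have VC dimension at most $k$.
By Sauer's lemma, each choice therefore realizes at most $(|Y|+1)^k\leq2^{(d+1)k}$ labelings.
Hence $|Y|\leq(2d+1)k+1\leq2k(d+1)$, and Theorem~\ref{thm.edmonds} gives $\alpha\leq2k$.

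(b)
Let $\xi\in\R^X$ be the restriction of $\pm\chi_u$, with the sign and $u$ uniformly random.
Then $\xi$ is symmetric and isotropic, and its entries on any affinely independent set are independent uniform signs.
Partition $X$ into such sets $I_1,\ldots,I_\alpha$.
By H\"older's inequality,
\[
\E e^{\langle\theta,\xi\rangle}
\leq\prod_{i=1}^\alpha\bigg(\E\exp\Big(\alpha\sum_{x\in I_i}\theta(x)\xi(x)\Big)\bigg)^{1/\alpha}
\leq e^{\alpha\|\theta\|_2^2/2},
\]
so $\tau(\xi)^2\leq\alpha$.
Multiplying vectors entrywise, put $V=f\xi/\sqrt\alpha$, which has $\tau(V)\leq1$.
Take $P$ from Theorem~\ref{thm.dictionary} with $\eta=\epsilon/\alpha$, and put $q=\sqrt\alpha\,\xi P$.
A product of two monomials is a monomial, so $q$ is the restriction of a $k$-sparse polynomial if $C_0$ is large enough.
Since $q-f=\sqrt\alpha\,\xi(P-V)$, every $x\in X$ satisfies
\[
\Pr\big(f(x)q(x)\leq0\big)\leq\E\big(q(x)-f(x)\big)^2\leq\alpha\eta^2\leq\epsilon.
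\]
Averaging over $x\sim p$ shows that some outcome has $R(\sign q,f)\leq\epsilon$.

For \eqref{eq.main}, take $p$ uniform and $\epsilon=1/(2|X|)$, and note that $\alpha\leq|X|$.
\end{proof}

Two consequences do not mention arboricity at all.
First, on every sample, a sparsity level that fits random labels with probability $1/2$ fits all labels after a polylogarithmic increase.
Second, since $\alpha$ is subadditive, any union $X=X_1\cup\cdots\cup X_t$ satisfies
\[
\kappa(X)\leq C\log^{35}(2|X|)\sum_{i=1}^t\kappa(X_i).
\]
Part~(b) also estimates the VC dimension when the data are confined to a prescribed domain, with a loss that does not depend on the domain.

\begin{corollary}
The largest subset of $X$ shattered by $C_{n,k}$ has size between $c\,\rho_k(X)/\log^{35}(2k)$ and $2\rho_k(X)$.
\end{corollary}

\begin{proof}
A shattered set has arboricity at most $2k$, so its size is at most $\rho_{2k}(X)\leq2\rho_k(X)$.
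For the lower bound, choose $k$ disjoint affinely independent subsets of $X$ of total size $\rho_k(X)$, and put $j=\lfloor k/(C_0\log^{35}(10k))\rfloor$.
If $j=0$, the largest of these subsets suffices, as it is shattered by $C_{n,1}$.
Otherwise, let $Y$ be the union of the $j$ largest, so that $|Y|\geq j\rho_k(X)/k$.
By Theorem~\ref{thm.main}(b), every labeling of $Y$ is within Hamming distance $|Y|/10$ of a realized one.
A ball of that radius has size $B=\sum_{i\leq|Y|/10}\binom{|Y|}{i}<2^{|Y|/2}$.
Thus at least $2^{|Y|}/B>B$ labelings are realized, and Sauer's lemma gives a shattered subset of size greater than $|Y|/10$.
\end{proof}

The next example shows that \eqref{eq.main} needs a factor of $\log|X|$, even for bounded arboricity.
This is a finite counterpart of the fact that a Sidon set need not admit interpolation by discrete measures~\cite{HareR}.
The same example shows why the margin argument stops at $\alpha^2$: its bound on the number of monomials is at least the square of the coefficient norm in part~(b).

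\begin{proposition}
\label{prop.example}
For all integers $d\geq2$ and $b\geq2d$, there is a set $X$ in some cube with $|X|=4^d\binom bd$ and $\alpha(X)\leq2^d$, and a labeling $f$ of $X$, such that:
\begin{itemize}
\item[(a)]
If $C_{n,k}$ realizes $f$, then $k\geq2^d\log_2|X|/(8d)$.
\item[(b)]
If $q=\sum_ua_u\chi_u$ satisfies $fq\geq1$ on $X$, then $\sum_u|a_u|\geq2^d$.
\end{itemize}
\end{proposition}

\begin{proof}
For each $d$-subset $J\subseteq[b]$, let $W_J\subseteq\F_2^b$ be the space of vectors supported on $J$.
For each pair $(J,s)$ with $s\in W_J$, add a new coordinate with basis vector $z_{J,s}$.
Let $X$ be the union of the blocks $z_{J,s}+W_J$, and put $f(z_{J,s}+w)=-\chi_s(w)$.
A set with one point from each block is linearly independent, so $\alpha(X)\leq2^d$.
By orthogonality,
\begin{equation}
\label{eq.block}
\sum_{x\in z_{J,s}+W_J}f(x)\chi_u(x)
=\begin{cases}\pm2^d&\text{if $u$ agrees with $s$ on $J$,}\\0&\text{otherwise.}\end{cases}
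\end{equation}
For (b), sum $fq$ over the $2^d$ blocks with a fixed $J$ to get $4^d\leq2^d\sum_u|a_u|$.

For (a), suppose $q=\sum_{i=1}^ka_i\chi_{u_i}$ has sign $f$ on $X$.
On each block, $fq\geq0$, with strict inequality at $z_{J,s}$ because $f(z_{J,s})=-1$.
By \eqref{eq.block}, some $u_i$ agrees with $s$ on $J$.
So the $k\times b$ matrix formed by the first $b$ entries of the $u_i$ shows every pattern on every $d$ columns.
We finish with the standard bound for such arrays (see~\cite{KleitmanS}).
Some pattern on the first $d-2$ columns occurs in at most $k/2^{d-2}$ rows, and the other $b-d+2$ columns must be distinct on those rows.
Since $(b-d+2)^2\geq(b/2+2)^2\geq4b$ and $|X|\leq(4b)^d$, we get
\[
k\geq2^{d-2}\log_2(b-d+2)\geq2^{d-3}\log_2(4b)\geq\frac{2^d\log_2|X|}{8d}.
\qedhere
\]
\end{proof}

\section{Sums of subgaussian vectors}

A sum of $K$ independent vectors with subgaussian constant $1$ has subgaussian constant at most $\sqrt K$.
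In this section, we show that if the sum has spread at most $1$, then $\sqrt K$ can be replaced by a polylogarithm after discarding an error of very small spread.
Brazitikos~\cite{Brazitikos} obtains decompositions with this kind of error for conditionally log-concave summands, also by way of a reversible resampling chain.
That result does not cover discrete summands such as ours.

We begin with the extrapolation device of~\cite{Pisier}, in the two forms that we need.

\begin{lemma}
\label{lem.extrapolate}
Let $\ell\geq1$ be an integer.
\begin{itemize}
\item[(a)]
There is a random variable $t\in[-1,1]$ with $\E t=1/(4\ell)$ and $|\E t^d|\leq2^{-\ell}$ for all odd $d\geq3$.
\item[(b)]
There are finitely many $t_i\in[0,1]$ and $\lambda_i\in\R$ with $\sum_i|\lambda_i|\leq16\ell^2$, $\sum_i\lambda_it_i=1$, and $|\sum_i\lambda_it_i^d|\leq2^{-\ell}$ for all $d\geq2$.
\end{itemize}
\end{lemma}

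\begin{proof}
Consider the functional $q\mapsto q'(0)$ on univariate polynomials of degree at most $\ell$.
Its norm is at most $4\ell$ for the supremum norm on $[-1/4,1/4]$, by Bernstein's inequality, and at most $16\ell^2$ for the supremum norm on $[0,1/8]$, by Markov's inequality.
In each case, the dual unit ball is the convex hull of the signed point evaluations.
So $q'(0)=\sum_i\lambda_iq(t_i)$, with the $t_i$ in the given interval and $\sum_i|\lambda_i|$ at most the given bound.
Then $\sum_i\lambda_it_i^d$ equals $1$ for $d=1$ and $0$ for $2\leq d\leq\ell$.
For $d>\ell$, its absolute value is at most $4\ell\cdot4^{-\ell-1}$ or $16\ell^2\cdot8^{-\ell-1}$, respectively, and both are at most $2^{-\ell}$.
The second case gives (b).
In the first case, let $t=\sign(\lambda_i)t_i$ with probability $|\lambda_i|/(4\ell)$, and $t=0$ with the remaining probability.
This gives (a).
\end{proof}

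Next, we couple a subgaussian vector $\zeta$ with a Gaussian vector $Z$.
The coupling has two features: a small perturbation of $Z$ makes it independent of $\zeta$, and conditioning an odd function of $Z$ on $\zeta$ retains essentially only its linear part.

\begin{lemma}
\label{lem.coupling}
Let $\zeta$ be symmetric and finitely supported with $\tau(\zeta)\leq a$, where $a>0$.
Let $\ell\geq1$ be an integer and put $r=8c_0\ell a$.
Then $\zeta$ can be coupled with standard Gaussian vectors $Z$ and $G$ so that $(\zeta,Z,G)$ is symmetric and:
\begin{itemize}
\item[(a)]
$G$ is independent of $\zeta$, and $\sigma(Z-G)\leq\sigma(\zeta)/a$.
\item[(b)]
For every odd $h\in L^2(\gamma)$, with $v_h:=\E[h(Z)Z]$,
\[
\big\|\E[h(Z)\mid\zeta]-r^{-1}\langle v_h,\zeta\rangle\big\|_{L^2}\leq2^{-\ell}\|h\|_{L^2(\gamma)}.
\]
\item[(c)]
$\sigma\big(r\,\E[\zeta\mid Z]-\Cov(\zeta)Z\big)\leq2^{-\ell}r\,\sigma(\zeta)$.
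\end{itemize}
\end{lemma}

\begin{proof}
Put $V=\zeta/(2c_0a)$.
By parts (a), (c) and (d) of Theorem~\ref{thm.tools}, there are standard Gaussian vectors $Z_0$ and $G_0$, with $G_0$ independent of $\zeta$, such that
\[
\E[Z_0\mid\zeta]=V,
\qquad
Z_0=\Phi_\zeta(G_0),
\]
where each $\Phi_\zeta$ is the $1$-Lipschitz gradient of a convex function.
The Jacobian $J$ of $\Phi_\zeta$ at $G_0$ is almost surely symmetric with $0\preceq J\preceq I$.
The Gaussian Poincar\'e inequality gives $\Cov(Z_0\mid\zeta)\preceq\E[J^2\mid\zeta]\preceq\E[J\mid\zeta]$, and averaging gives $I-\Cov(V)\preceq\E J$.
Gaussian integration by parts gives $\E Z_0G_0^\top=\E J$.
Therefore
\[
\Cov(Z_0-G_0)=2(I-\E J)\preceq2\Cov(V)\preceq a^{-2}\Cov(\zeta).
\]
Now multiply $(\zeta,Z_0,G_0)$ by one independent uniform sign.
This makes the triple symmetric, and it preserves the three marginals, the identity $\E[Z_0\mid\zeta]=\zeta/(2c_0a)$, the independence of $G_0$ and $\zeta$, and the bound on $\Cov(Z_0-G_0)$.

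Take $t$ from Lemma~\ref{lem.extrapolate}(a) and $Z'\sim\gamma$, independent of each other and of the triple, and define
\[
Z=tZ_0+\sqrt{1-t^2}\,Z',
\qquad
G=tG_0+\sqrt{1-t^2}\,Z'.
\]
Both are standard Gaussian, $(\zeta,Z,G)$ is symmetric, $G$ is independent of $\zeta$, and $Z-G=t(Z_0-G_0)$.
This proves (a).

For (b), write the Hermite expansion $h=\sum_{d\text{ odd}}h_d$, in which $h_1=\langle v_h,\cdot\rangle$.
Then
\[
\E[h(Z)\mid Z_0,\zeta]=\sum_{d\text{ odd}}\E[t^d]\,h_d(Z_0).
\]
The sum of the terms with $d\geq3$ has $L^2$ norm at most $2^{-\ell}\|h\|_{L^2(\gamma)}$, by orthogonality.
The term with $d=1$ is $\langle v_h,Z_0\rangle/(4\ell)$, whose conditional expectation given $\zeta$ is $r^{-1}\langle v_h,\zeta\rangle$.

For (c), fix a unit vector $\theta$ and define $h$ by $h(Z)=\langle\theta,\,r\,\E[\zeta\mid Z]-\Cov(\zeta)Z\rangle$.
This function is odd by symmetry.
By (b) and the Cauchy--Schwarz inequality,
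\[
\|h\|_{L^2(\gamma)}^2
=\E\Big[\big(r\,\E[h(Z)\mid\zeta]-\langle v_h,\zeta\rangle\big)\langle\theta,\zeta\rangle\Big]
\leq2^{-\ell}r\,\|h\|_{L^2(\gamma)}\,\sigma(\zeta).
\qedhere
\]
\end{proof}

We can now prove the main result of this section.
The idea is to correlate a single Gaussian vector with all $K$ summands at once, while keeping the summands independent.

\begin{theorem}
\label{thm.sum}
Let $\zeta_1,\ldots,\zeta_K$ be independent copies of a symmetric random vector $\zeta$ with
\[
\tau(\zeta)\leq a,
\qquad
\sigma(\zeta)\leq a/\sqrt K,
\]
and let $\Sigma=\sum_j\zeta_j$.
For every integer $\ell\geq1$, there is an odd function $S$ of $\Sigma$ such that
\[
\tau(S)\leq C\ell^3a,
\qquad
\sigma(\Sigma-S)\leq C\ell\sqrt K\,2^{-\ell}a.
\]
\end{theorem}

\begin{proof}
It suffices to find any random vector $S$, coupled with $\Sigma$, that obeys the two bounds.
Indeed, writing $\phi(\Sigma)=\E[S\mid\Sigma]$, the odd function $(\phi(\Sigma)-\phi(-\Sigma))/2$ then obeys them too, since $\Sigma$ is symmetric.
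We may take $a=1$.
We may also take $\zeta$ to be finitely supported.
To see this, replace $\zeta$ by its conditional expectation on a finite partition of $\R^m$ that is preserved by $x\mapsto-x$.
The hypotheses persist, and a fine partition changes $\Sigma$ by a vector of arbitrarily small spread.
Let $(\zeta,Z,G)$ and $r=8c_0\ell$ be as in Lemma~\ref{lem.coupling}.

\emph{A chain that generates the summands.}
Start with $Z_1\sim\gamma$.
Given $Z_j$, draw $(\zeta_j,G_j)$ from the law of $(\zeta,G)$ given $Z=Z_j$.
Then draw $Z_{j+1}$ from the law of $Z$ given $G=G_j$.
Each draw uses fresh randomness.
By induction, each $(\zeta_j,Z_j,G_j)$ is distributed as $(\zeta,Z,G)$.

Suppose that $Z_j$ is independent of $\zeta_{<j}:=(\zeta_1,\ldots,\zeta_{j-1})$.
Then so is $(\zeta_j,G_j)$.
Since $\zeta_j$ and $G_j$ are independent, $\zeta_{<j}$, $\zeta_j$ and $G_j$ are mutually independent, and so $Z_{j+1}$ is independent of $(\zeta_{<j},\zeta_j)$.
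By induction, $\zeta_1,\ldots,\zeta_K$ are independent copies of $\zeta$.

\emph{The chain remembers its starting point.}
The transition operator of $(Z_j)$ on $L^2(\gamma)$ is $\mathcal{M}=\mathcal{Q}^*\mathcal{Q}$, where $(\mathcal{Q}h)(G)=\E[h(Z)\mid G]$.
Thus $\mathcal{M}$ is self-adjoint with spectrum in $[0,1]$, and it preserves odd functions by symmetry.
For a unit vector $\theta$, let $h_\theta=\langle\theta,\cdot\rangle$.
By Lemma~\ref{lem.coupling}(a),
\[
\langle h_\theta,(I-\mathcal{M})h_\theta\rangle
=\E\big(h_\theta(Z)-\E[h_\theta(Z)\mid G]\big)^2
\leq\E\langle\theta,Z-G\rangle^2
\leq\frac1K.
\]
The matrix $D_j:=\E Z_1Z_j^\top$ is symmetric because $\mathcal{M}$ is self-adjoint.
As in~\cite{Ball}, the inequality $1-x^{j-1}\leq(j-1)(1-x)$ on $[0,1]$ gives
\[
\theta^\top D_j\theta=\langle h_\theta,\mathcal{M}^{j-1}h_\theta\rangle\geq1-\frac{j-1}{K}.
\]
Hence $D:=K^{-1}\sum_{j=1}^KD_j\succeq I/2$.

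Since $Z_1$ and $\zeta_j$ are conditionally independent given $Z_j$, we have $\E[h_\theta(Z_1)\mid\zeta_j]=\E[h(Z_j)\mid\zeta_j]$ with $h=\mathcal{M}^{j-1}h_\theta$.
This $h$ is odd, has norm at most $1$, and has $v_h=D_j\theta$.
As $\theta$ is arbitrary, Lemma~\ref{lem.coupling}(b) gives
\[
\E[Z_1\mid\zeta_j]=r^{-1}D_j\zeta_j+e_j(\zeta_j),
\qquad
\sigma(e_j(\zeta))\leq2^{-\ell},
\]
where $e_j(\zeta)$ is centered.
Now relabel $\zeta_1,\ldots,\zeta_K$ by an independent uniformly random permutation.
The relabeled vectors are still independent copies of $\zeta$, and they are independent of the permutation.
With $e:=K^{-1}\sum_je_j$, they therefore satisfy
\begin{equation}
\label{eq.linear}
\E[Z_1\mid\zeta_j]=r^{-1}D\zeta_j+e(\zeta_j),
\qquad
\sigma(e(\zeta))\leq2^{-\ell}.
\end{equation}

\emph{Extracting the sum.}
Put $F=\E[Z_1\mid\zeta_1,\ldots,\zeta_K]$, so that $\sigma(F)\leq\tau(F)\leq1$.
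Let $F=\sum_{d=1}^KF_d$ be its orthogonal Hoeffding (Efron--Stein) decomposition by degree~\cite[Chapter~8]{ODonnell}.
By \eqref{eq.linear},
\[
F_1=\sum_j\E[F\mid\zeta_j]=r^{-1}D\Sigma+\sum_je(\zeta_j).
\]
For $t\in[0,1]$, the vector $N_t:=\sum_dt^dF_d$ is the average of $\E[F\mid(\zeta_j)_{j\in A}]$ over a random set $A$ that contains each index independently with probability $t$.
In particular, $\tau(N_t)\leq1$.
Put $L=\sum_i\lambda_iN_{t_i}$, using Lemma~\ref{lem.extrapolate}(b).
Then $\tau(L)\leq16\ell^2$, and $\sigma(F_1-L)\leq2^{-\ell}$ by orthogonality.
Finally, let $S=rD^{-1}L$.
Since $\|D^{-1}\|\leq2$, we have $\tau(S)\leq32\ell^2r$ and
\[
\sigma(\Sigma-S)
=\sigma\bigg(rD^{-1}\Big(F_1-L-\sum_je(\zeta_j)\Big)\bigg)
\leq2r\big(1+\sqrt K\big)2^{-\ell}.
\qedhere
\]
\end{proof}

\section{Sparse approximation}

Throughout this section, $\xi$, $\mathcal{D}$ and $\alpha$ are as in Theorem~\ref{thm.dictionary}.
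A random vector \textbf{has $k$ terms} if it is almost surely a linear combination of at most $k$ members of $\mathcal{D}$.
We first approximate a Gaussian vector.
One application of Theorem~\ref{thm.sum} lowers the subgaussian constant of the dictionary to a polylogarithm, at the price of $\alpha$ terms.
This is the only place where we pay a factor of $\alpha$.
A second application turns an approximation error of small spread into one with small subgaussian constant.

\begin{lemma}
\label{lem.round}
There is an absolute constant $C_1$ such that, for every integer $\ell\geq C_1\log(2\alpha)$, a standard Gaussian vector can be written as $P+S+\Delta$, where
\[
P\text{ has }C\alpha\ell^{34}\text{ terms},
\qquad
\tau(S)\leq\frac1{6c_0},
\qquad
\sigma(\Delta)\leq2^{-\ell/2}.
\]
\end{lemma}

\begin{proof}
Put $T_0=M\ell^{14}$ and $T_1=M\ell^{20}$, where the integer $M$ is an absolute constant chosen below.
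The constants $C$ in this proof do not depend on $M$.
Call a quantity \emph{negligible} if it is at most $C(M\ell)^C\sqrt\alpha\,2^{-\ell}$.
We choose $C_1$ after $M$, so large that each of the finitely many negligible quantities below is at most $\min\{2^{-\ell/2},M^{-1/2}\ell^{-3}\}$.

\emph{Improving the dictionary.}
Let $U=\alpha^{-1/2}\sum_{j=1}^\alpha\xi_j$, where the $\xi_j$ are independent copies of $\xi$.
Then $U$ is isotropic and has $\alpha$ terms.
Theorem~\ref{thm.sum}, with $K=\alpha$ and $a=1$, gives an odd function $U'$ of $U$ such that $\tau(U')\leq C\ell^3$ and $\sigma(U-U')$ is negligible.
In particular, $U'$ is symmetric and finitely supported, $\sigma(U')\leq2$, and $\|\Cov(U')-I\|\leq3\sigma(U-U')$ is negligible.

\emph{An error of small spread.}
Apply Lemma~\ref{lem.coupling} to $U'$ with $a=C\ell^3$.
By part~(c) of that lemma, we obtain a symmetric coupling of $U'$ with $Z\sim\gamma$ and a number $r\leq C\ell^4$ such that $\sigma(Z-r\,\E[U'\mid Z])$ is negligible.
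Glue $U$ to this coupling.
Given $Z$, draw $T_0$ conditionally independent copies $(U_i,U_i')$ of $(U,U')$, and put
\[
Q=\frac r{T_0}\sum_{i=1}^{T_0}U_i,
\qquad
Q'=\frac r{T_0}\sum_{i=1}^{T_0}U_i',
\qquad
\zeta=Z-Q'.
\]
Then $Q$ has $\alpha T_0$ terms, and $Q-Q'$ is centered with negligible spread.
The vector $\zeta$ is symmetric because $(Z,U_1',\ldots,U_{T_0}')$ is, and the triangle inequality gives
\[
\tau(\zeta)\leq1+r\,\tau(U')\leq C\ell^7.
\]
Moreover,
\[
\zeta=\big(Z-r\,\E[U'\mid Z]\big)-\frac r{T_0}\sum_{i=1}^{T_0}\big(U_i'-\E[U'\mid Z]\big).
\]
The vectors in the last sum are centered and uncorrelated, and each has spread at most $2$.
So $\sigma(\zeta)$ exceeds $2r/\sqrt{T_0}$ by at most a negligible amount, and $\sigma(\zeta)\leq CM^{-1/2}\ell^{-3}$.

\emph{An error with small subgaussian constant.}
Take $T_1$ independent copies of $(Z,Q,Q',\zeta)$, and let a bar denote the sum of the copies divided by $\sqrt{T_1}$.
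The vector $\zeta/\sqrt{T_1}$ satisfies the hypotheses of Theorem~\ref{thm.sum} with $K=T_1$ and
\[
a=\max\big\{\tau(\zeta)/\sqrt{T_1},\ \sigma(\zeta)\big\}\leq CM^{-1/2}\ell^{-3}.
\]
So there is a vector $S$ such that $\tau(S)\leq CM^{-1/2}$ and $\sigma(\bar\zeta-S)$ is negligible.
Choose $M$ so that $\tau(S)\leq1/(6c_0)$.
The vector $\bar Z$ is standard Gaussian, and
\[
\bar Z=\bar Q+S+\Delta,
\qquad
\Delta:=(\bar\zeta-S)+(\bar Q'-\bar Q).
\]
Here $\sigma(\Delta)$ is negligible, and $P:=\bar Q$ has $\alpha T_0T_1=M^2\alpha\ell^{34}$ terms.
\end{proof}

The residual $S$ is no longer Gaussian.
However, it is a small multiple of a sum of three Gaussian vectors, and this allows us to iterate.

\begin{proof}[Proof of Theorem~\ref{thm.dictionary}]
Fix an integer $\ell\geq C_1\log(2\alpha)$ and put $V_0=V$.
Suppose that $V_j$ has been defined and $\tau(V_j)\leq1$.
By parts (a) and (b) of Theorem~\ref{thm.tools}, we can extend the coupling so that $V_j=c_0(G_1+G_2+G_3)$ with each $G_i\sim\gamma$.
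Glue to each $G_i$ a decomposition from Lemma~\ref{lem.round}, add the three decompositions, and multiply by $c_0$.
By the triangle inequalities for $\tau$ and $\sigma$, this gives
\[
V_j=P_j+\tfrac12V_{j+1}+\Delta_j,
\qquad
\tau(V_{j+1})\leq1,
\qquad
\sigma(\Delta_j)\leq3c_02^{-\ell/2},
\]
where $P_j$ has $C\alpha\ell^{34}$ terms.
After $\ell$ rounds, the vector $P:=\sum_{j=0}^{\ell-1}2^{-j}P_j$ has $C\alpha\ell^{35}$ terms, and
\[
\sigma(V-P)
=\sigma\bigg(2^{-\ell}V_\ell+\sum_{j=0}^{\ell-1}2^{-j}\Delta_j\bigg)
\leq2^{-\ell}+6c_02^{-\ell/2}.
\]
This is at most $\eta$ for an admissible $\ell\leq C\log(\alpha/\eta)$.
\end{proof}

\section{Conclusion and open problems}

Up to polylogarithmic factors, crowding in an affine subspace is the only reason that sparse polynomials can fail to shatter a sample.
The correct power of the logarithm remains unknown.
Theorem~\ref{thm.main} shows that it is at most $35$, and Proposition~\ref{prop.example} shows that it is at least $1$.

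\begin{problem}
Is $\kappa(X)=O(\alpha(X)\log(2|X|))$ for every nonempty $X\subseteq\F_2^n$?
\end{problem}

Matroid partition tells us efficiently how many monomials suffice, but our proof does not find them efficiently.
The coupling in Theorem~\ref{thm.tools}(c) has parameters for every point of the support, and the support is exponentially large in our application.

\begin{problem}
Given $X$ and a labeling $f$, how sparse a polynomial with sign $f$ on $X$ can be found in $\operatorname{poly}(n,|X|)$ time, as a function of $\alpha(X)$ and $\log|X|$?
\end{problem}

\begin{thebibliography}{99}

\bibitem{Ball}
K.~Ball, Markov chains, Riesz transforms and Lipschitz maps, Geom.\ Funct.\ Anal.\ 2 (1992), 137--172.

\bibitem{Brazitikos}
S.~Brazitikos, A quantitative reverse Harg\'e inequality and applications in convex geometry, arXiv:2612.43060.

\bibitem{BruckS}
J.~Bruck and R.~Smolensky, Polynomial threshold functions, $AC^0$ functions, and spectral norms, SIAM J.\ Comput.\ 21 (1992), 33--42.

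\bibitem{Caffarelli}
L.~A.~Caffarelli, Monotonicity properties of optimal transportation and the FKG and related inequalities, Comm.\ Math.\ Phys.\ 214 (2000), 547--563.

\bibitem{Drury}
S.~W.~Drury, Sur les ensembles de Sidon, C.\ R.\ Acad.\ Sci.\ Paris S\'er.\ A 271 (1970), 162--163.

\bibitem{Edmonds}
J.~Edmonds, Minimum partition of a matroid into independent subsets, J.\ Res.\ Nat.\ Bur.\ Standards 69B (1965), 67--72.

\bibitem{HareR}
K.~E.~Hare and L.~T.~Ramsey, The ubiquity of Sidon sets that are not $I_0$, arXiv:1602.04241.

\bibitem{HuaST}
D.~M.~Hua, A.~Song and S.~Tudose, On Talagrand's convexity conjecture, arXiv:2605.10908.

\bibitem{KleitmanS}
D.~J.~Kleitman and J.~Spencer, Families of $k$-independent sets, Discrete Math.\ 6 (1973), 255--262.

\bibitem{Malliavin}
M.-P.~Malliavin-Brameret and P.~Malliavin, Caract\'erisation arithm\'etique d'une classe d'ensembles de Helson, C.\ R.\ Acad.\ Sci.\ Paris S\'er.\ A 264 (1967), 192--193.

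\bibitem{MixonP}
D.~G.~Mixon and J.~Peterson, Learning Boolean functions with concentrated spectra, arXiv:1507.04319.

\bibitem{ODonnell}
R.~O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

\bibitem{ODonnellS}
R.~O'Donnell and R.~A.~Servedio, Extremal properties of polynomial threshold functions, J.\ Comput.\ System Sci.\ 74 (2008), 298--312.

\bibitem{Oztop}
E.~Oztop, Sign-representation of Boolean functions using a small number of monomials, Neural Networks 22 (2009), 938--948.

\bibitem{Pisier}
G.~Pisier, The Volume of Convex Bodies and Banach Space Geometry, Cambridge University Press, 1989.

\bibitem{Schrijver}
A.~Schrijver, Combinatorial Optimization: Polyhedra and Efficiency, Springer, 2003.

\bibitem{Song}
A.~Song, Sum of Gaussian vectors and large sets, arXiv:2602.22342.

\bibitem{vanHandel}
R.~van Handel, On the subgaussian comparison theorem, arXiv:2512.18588.

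\bibitem{ZhangEtal}
C.~Zhang, S.~Bengio, M.~Hardt, B.~Recht and O.~Vinyals, Understanding deep learning requires rethinking generalization, Proc.\ ICLR, 2017.

\end{thebibliography}

\end{document}
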